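\documentclass[12pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lg}{1_{\mathrm{long}}}
\newcommand{\Sh}{1_{\mathrm{short}}}

\title{R-Estimation with Interval-Censored Data:\\ Root-$n$ Theory and Efficiency for Self-Consistent Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{satten} construct R-estimators for right-censored outcomes by imputing ranks from the self-consistent estimator of the residual distribution. We develop the asymptotic theory of this construction when no failure time is observed and each is known only to lie between two inspections. Although the self-consistent estimator is then not root-$n$ consistent, the rank estimating function is asymptotically normal and asymptotically linear, without smoothing or trimming. When the coefficient is identified and the slope matrix is nonsingular, the R-estimator is root-$n$ consistent and asymptotically normal, and half-sampling gives valid inference. With an estimated score, it attains the semiparametric efficiency bound whenever that bound is finite. We assume bounded covariates, a bounded number of inspections, a compactly supported inspection intensity that vanishes at most polynomially, an error density that is positive and Lipschitz over the inspected range, and a bounded density for short gaps between inspections. The only smoothness required of the design is a bounded variation condition on a single variable, either an inspection time or a covariate with nonzero coefficient. Inspections may depend on the covariates, may be arbitrarily close together, and need not have a joint density.
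\end{abstract}

\section{Introduction}

Rank methods are a standard way to fit a linear model without committing to an error distribution. With complete data, the R-estimators of \citet{jur} and \citet{jaeckel} need no smoothing, are asymptotically normal whether or not the score function matches the errors, and are efficient when it does. The linear model for a log failure time is the accelerated failure time (AFT) model. Under right censoring, the same three properties follow from the theory of weighted logrank equations \citep{prentice,ritov,tsiatis,ying}.

\citet{satten} recently showed how to obtain such equations directly from the R-estimator. They replace each unobserved rank score by its conditional mean under the self-consistent estimator of the residual distribution, and they prove that the imputed scores have a constant sum. This definition does not mention risk sets, so it makes sense for other kinds of censoring. Their asymptotic theory, however, passes through the logrank representation and is tied to right censoring.

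A theory of imputed ranks is most needed where there is no logrank representation. The main example is interval censoring, which arises whenever an event is detected at periodic examinations. The self-consistent estimator is then the nonparametric maximum likelihood estimator of \citet{turnbull}. It has no closed form or martingale structure, and its error is typically of order $n^{-1/3}$.

The resulting statistics have a long history. They appear in the tests of \citet{peto}, \citet{finkelstein} and \citet{fay}, and \citet{szz} give asymptotic theory for comparing groups that share an inspection distribution. \citet{rta} proposed estimating equations of this form for the AFT model and discussed adaptive choice of the score. We know of proofs of root-$n$ behavior, from conditions on the design, only in special cases. For one inspection per subject (current status data), \citet{gh} obtain an asymptotically normal estimator from a trimmed version of the Wilcoxon equation; see also \citet{bgh}, and \citet{liuyu} for a related ordered response model. \citet{gzl} treat the Buckley--James equation when a positive fraction of failures is observed exactly. Other approaches to the AFT model include those of \citet{lizhang}, \citet{tiancai} and \citet{choi}.

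Two obstacles arise with several inspections. The effect of estimating the residual distribution is governed by an integral equation that has no explicit solution. Existing analyses of such equations assume smooth joint densities for the inspection times \citep{geskus}, often together with a minimum gap between them \citep{zml}. This excludes scheduled visits. It also excludes two shifted groups inspected uniformly over a common window, for which the solution generally has jumps. Moreover, when the solution has jumps, the usual mean square bound on Turnbull's estimator is too weak to control the remainder.

In this paper we remove both obstacles. We obtain regularity of the solution by translating the whole inspection scheme, which requires smoothness in one direction only. We control large local errors of Turnbull's estimator by a comparison argument that needs no smoothness of the joint inspection law. The constant-sum identity joins the two results. Section \ref{sec:notation} gives notation. Section \ref{sec:R} defines the estimating function, proves its asymptotic linearity, and treats estimation and inference. Section \ref{sec:adapt} shows that an estimated score gives full efficiency, and Section \ref{sec:disc} concludes with a discussion. Proofs are in the Appendix.

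\section{Notation}\label{sec:notation}

Let the log failure time satisfy
\[
Y^*=X^T\beta_0+\epsilon,
\]
where $X\in\mathbb R^d$ and $\epsilon$ has an unknown cumulative distribution function (CDF) $F$, which absorbs the intercept. A subject is inspected at log times $U_1<\dots<U_K$, where $K$ may be random. Put $U_0=-\infty$ and $U_{K+1}=\infty$. We observe $n$ independent copies of $(X,L,R)$, where $(L,R]$ is the interval $(U_j,U_{j+1}]$ containing $Y^*$. This is mixed-case interval censoring.

The residual inspection times are $V_j=U_j-X^T\beta_0$. We call $I=(l,r]=(V_j,V_{j+1}]$ a \emph{cell}, and write $|I|$ for its length and $p=F(r)-F(l)$ for its probability. Define measures on inspections and on cells by
\[
N\chi=E\sum_{j=1}^K\chi(X,V_j),\qquad Q\phi=E\sum_{j=0}^K\phi(X,V_j,V_{j+1}).
\]
When $\epsilon$ is independent of the covariates and inspections, the covariate and observed residual cell have law $dP=p\,dQ$. Their empirical law is $P_n$, and $\|\cdot\|$ is the $L^2(P)$ norm. Positive constants $c$ and $C$ may change from line to line.

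\section{R-Estimation and Inference}\label{sec:R}

\subsection{Brief review: complete and right-censored data}

Let $a$ be a score function on $(0,1)$ with $\int_0^1a=0$, and define
\[
A(u)=\int_0^ua(s)\,ds,\qquad A[u,v]=\frac{A(v)-A(u)}{v-u}.
\]
Thus $A[u,v]$ is the average score of a normalized rank known to lie between $u$ and $v$. We call $a$ \emph{admissible} if
\[
|a(u)|\le C\{1+|\log u|+|\log(1-u)|\}.
\]
The Wilcoxon, sign, logrank, normal and generalized $F$ scores are admissible. Neither monotonicity nor continuity is required.

Let $\widehat F$ be the self-consistent estimator computed from right-censored residuals. \citet{satten} assign the score $A[\widehat F(t-),\widehat F(t)]$ to a failure at $t$, and $A[\widehat F(t),1]$ to an observation censored at $t$. With complete data and the Wilcoxon score $a(u)=u-1/2$, these are centered and scaled mid-ranks.

\subsection{Extending R-Estimation to Interval-Censored Data}

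\subsubsection{The estimating function}

Let $\widehat F_\beta$ maximize
\begin{equation}\label{lik}
\sum_{i=1}^n\log\{H(R_i-X_i^T\beta)-H(L_i-X_i^T\beta)\}
\end{equation}
over all CDFs $H$. We use a version whose values at the residual endpoints depend only on the ordering of those endpoints. The imputed score and the estimating function are
\[
\widehat{\mathcal R}^{(a)}_i(\beta)=A\bigl[\widehat F_\beta(L_i-X_i^T\beta),\widehat F_\beta(R_i-X_i^T\beta)\bigr],\qquad
\Psi_n(\beta;a)=\sum_{i=1}^n\widehat{\mathcal R}^{(a)}_i(\beta)(X_i-\bar X).
\]
The constant-sum property carries over, being a form of the likelihood equations.

\begin{thm}\label{thm:sum}
For every $\beta$ and every integrable $a$ with $\int_0^1a=0$, we have $\sum_i\widehat{\mathcal R}^{(a)}_i(\beta)=0$. At each residual endpoint, $\widehat F_\beta$ takes a value in $\{0,1\}\cup[1/n,1-1/n]$.
\end{thm}

The identity holds for every score at once. We may therefore subtract the imputed values of any other score from $\Psi_n$ without changing it. The proof of the main theorem chooses this other score so as to cancel the first-order effect of $\widehat F_\beta-F$, a device used for current status data by \citet{hw}. It never has to be computed.

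\subsubsection{Regularity conditions}

\begin{enumerate}
\item[(C1)] The error $\epsilon$ is independent of $(X,K,U_1,\dots,U_K)$. Both $X$ and $K\ge1$ are bounded.

\item[(C2)] The time marginal of $N$ has a density $q$ supported on a finite union $J_0$ of compact intervals. For some $k\ge0$ and all $t\in J_0$, $q(t)$ is at least a positive constant times the $k$th power of the distance from $t$ to the nearest endpoint of these intervals. On an interval $J$ containing $J_0$ in its interior, $F$ has a positive Lipschitz density $f$.

\item[(C3)] Given $X$ and the time of an inspection, the distance to a neighboring inspection has a bounded density near zero. Precisely, for some $\delta_0>0$ and all $\chi(x,t,z)\ge0$ that vanish for $|z|>\delta_0$,
\[
E\sum_{j=1}^{K-1}\{\chi(X,V_j,V_{j+1}-V_j)+\chi(X,V_{j+1},V_j-V_{j+1})\}\le C\int N\chi(\cdot,\cdot,z)\,dz .
\]

\item[(C4)] For some $\theta\in\mathbb R^d$, the conditional law of $V_1$ given
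\[
W=(K,\;V_2-V_1,\dots,V_K-V_1,\;X-\theta V_1)
\]
has a density with total variation $\tau=\tau(W)$ on $\mathbb R$. Moreover, $E\tau<\infty$ and $E[\tau;\min_j(V_{j+1}-V_j)\le z]\le Cz$ for all $z>0$.

\item[(C5)] There is no $\gamma\ne0$ such that $\gamma^Tx$ is $N$-almost everywhere a function of $t$.
\end{enumerate}

With $\theta=0$, (C4) concerns the density of the first inspection time given the covariates and the gaps. If $\beta_{01}\ne0$ and $\theta=(-1/\beta_{01},0,\dots,0)^T$, it concerns the density of the first covariate given the other covariates and the inspection times. The last inequality in (C4) is automatic if the gaps are bounded below, and it follows from (C3) if $\tau$ is bounded. Condition (C5) identifies $\beta_0$; Theorem \ref{thm:eff} shows that it is equivalent to nonsingularity of the efficient information.

For illustration, let the covariates be independent, each either finite-valued or uniform. The requirements that (C2)--(C4) place on the design hold in both of the following cases.
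\begin{itemize}
\item \emph{Random visits.} The inspection times are a bounded number of independent draws from a density of bounded variation that is bounded away from zero on its supporting interval. The density may depend on the finite-valued covariates. Visits can be arbitrarily close, and $q$ can have jumps.
\item \emph{Scheduled visits.} Each subject attends a nonempty subset of a fixed finite schedule, chosen independently of the uniform covariates, and one uniform covariate has a nonzero coefficient. Consecutive residual inspection times then have no joint density.
\end{itemize}

\subsubsection{Asymptotics}

Put $g_n=n^{-3/10}$ and $\kappa=1/\{20(k+1)\}$. We rescale the covariates so that $|X|\le1$, and let $J_n$ be the $g_n$-neighborhood of $J_0$. The set on which $\widehat F_\beta$ errs by more than $y$ can be measured in two ways:
\begin{align*}
\pi_\beta(y)&=N\bigl\{(x,t):|\widehat F_\beta-F|\bigl(t-x^T(\beta-\beta_0)\bigr)>y\bigr\},\\
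\lambda_\beta(y)&=\mathrm{Leb}\bigl\{t\in J_n:|\widehat F_\beta-F|(t)>y\bigr\}.
\end{align*}

\begin{thm}\label{thm:turnbull}
Suppose (C1)--(C4) hold and let $\varepsilon>0$. With probability tending to one, simultaneously for all $|\beta-\beta_0|\le g_n$ and $n^{-2/7}\le y\le1$,
\[
\pi_\beta(y)\le n^{\varepsilon}\,\frac{n^{-\kappa}+y}{ny^3},\qquad \lambda_\beta(y)\le n^{-\kappa}.
\]
\end{thm}

The relevant level is $y\approx n^{-1/4}$. There the usual mean square error of $n^{-2/3}$ gives a bound of order $n^{-1/6}$ on $\pi_\beta(y)$. Theorem \ref{thm:turnbull} gives $o(n^{-1/4})$, which is what the proof of the next theorem needs.

Let $\mathcal T$ be the closure in $L^2(P)$ of the functions $B[F(l),F(r)]$, where $B$ is Lipschitz and $B(0)=B(1)=0$. These are the scores of the submodels $\{1+sB'(F)\}\,dF$, so $\mathcal T$ is the tangent space for $F$. Let $\Pi$ denote coordinatewise projection onto $\mathcal T$. The score for $\beta$ is $\dot\ell=X\{f(l)-f(r)\}/p$, with $f(\pm\infty)=0$. Define
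\[
\psi_a=XA[F(l),F(r)]-\Pi\bigl(XA[F(l),F(r)]\bigr),\qquad
\Sigma_a=P\psi_a\psi_a^T,\qquad \Xi_a=P\psi_a\dot\ell^{\,T}.
\]
Summing over cells shows that $\psi_a$ has mean zero given the covariates and inspection times.

\begin{thm}\label{thm:lin}
Suppose (C1)--(C4) hold and $a$ is admissible. Uniformly over $|\beta-\beta_0|\le g_n$,
\begin{equation}\label{linearity}
n^{-1}\Psi_n(\beta;a)=P_n\psi_a-\Xi_a(\beta-\beta_0)+o_P\bigl(n^{-1/2}+|\beta-\beta_0|\bigr).
\end{equation}
In particular, $n^{-1/2}\Psi_n(\beta_0;a)\stackrel{d}{\to}\mathcal N(0,\Sigma_a)$. Expansion \eqref{linearity} also holds for any nonrandom sequence of mean-zero scores $a_n$ with $\|a_n\|_\infty\le\log^2n$.
\end{thm}

\subsubsection{A decomposition of $\Sigma_a$}

Let $Z=(X-EX)A[F(l),F(r)]$. Since $A[F(l),F(r)]\in\mathcal T$, we have $\psi_a=Z-\Pi Z$, and hence
\[
\Sigma_a=\mathrm{Var}(Z)-\mathrm{Var}(\Pi Z).
\]
The first term is the limiting variance when ranks are imputed from the true $F$. Estimating $F$ can therefore only reduce the variance of the estimating function. This is the counterpart, for all admissible scores, of Theorem 4 of \citet{satten}. The second term vanishes when the residual inspection scheme is independent of $X$. In a regression problem this is exceptional, because the residual inspection times involve $X^T\beta_0$.

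\subsection{R-Estimation and Inference in Practice}

As under right censoring, $\Psi_n$ need not be monotone, so a preliminary estimator is used to locate the root. Let $\widetilde\beta$ maximize \eqref{lik} jointly over $H$ and over $\beta$ in a compact set containing $\beta_0$. Define the R-estimator $\widehat\beta_a$ as a minimizer of $|\Psi_n(\beta;a)|$ over $|\beta-\widetilde\beta|\le g_n/2$. Both optima are attained because the residual endpoints have finitely many orderings.

Direct estimation of $\Xi_a$ and $\Sigma_a$ would involve $f$ and $\Pi$. This can be avoided by retaining each subject independently with probability $1/2$ and repeating the computation. Denote the results by $\widehat\beta_a^*$ and $\Psi^*$.

\begin{thm}\label{thm:est}
Suppose (C1)--(C5) hold. Then $\widetilde\beta-\beta_0=O_P\{(\log n/n)^{1/3}\}$. If $a$ is admissible and $\Xi_a$ is nonsingular, then
\[
\sqrt n(\widehat\beta_a-\beta_0)=\Xi_a^{-1}\sqrt nP_n\psi_a+o_P(1)\stackrel{d}{\to}\mathcal N\bigl(0,\Xi_a^{-1}\Sigma_a\Xi_a^{-T}\bigr).
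\]
Given the data, the law of $\sqrt n(\widehat\beta_a^*-\widehat\beta_a)$ converges weakly, in probability, to the same limit.
\end{thm}

A quasi-score test needs only (C1)--(C4). By the same argument, the conditional law of $n^{-1/2}\{2\Psi^*(\beta_0;a)-\Psi_n(\beta_0;a)\}$ converges in probability to $\mathcal N(0,\Sigma_a)$. With $\beta_0=0$, this calibrates the generalized Wilcoxon and logrank statistics when the groups have different inspection distributions.

\begin{remark}\rm
When $K=1$, the projection is explicit and
\[
\Xi_a=E\left[\mathrm{Var}(X\mid V_1)\,\frac{-A(F(V_1))\,f(V_1)}{F(V_1)\{1-F(V_1)\}}\right].
\]
Under (C5), this is positive definite for every nonconstant nondecreasing score. The Wilcoxon score gives the equation of \citet{gh} without trimming.
\end{remark}

\section{Extending the R-estimator to estimated scores}\label{sec:adapt}

Let $a_0$ be a bounded mean-zero score whose integral satisfies $A_0(F(t))=-f(t)$ near $J_0$. Then $XA_0[F(l),F(r)]=\dot\ell$. Hence $\psi_{a_0}$ is the efficient score, and
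\[
\Xi_{a_0}=\Sigma_{a_0}=\mathcal I,
\]
the efficient information. Thus the score that is optimal for complete data remains optimal for every design covered here.

Following the idea of \citet{hajek}, we estimate this score from spacings. From a sample of size $n$, compute $\widehat F=\widehat F_{\widetilde\beta}$ and put $M=\lceil\log n\rceil$. Set $\widehat A(0)=\widehat A(1)=0$ and
\[
\widehat A(j/M)=-\min\left\{\log M,\ \frac{1/M}{\widehat F^{-1}\bigl(\frac{j+1/2}{M}\bigr)-\widehat F^{-1}\bigl(\frac{j-1/2}{M}\bigr)}\right\},\qquad 1\le j<M,
\]
reading division by zero as $+\infty$. Interpolate linearly and let $\widehat a=\widehat A'$. Now split the data into two halves. Compute the R-estimator on each half using the score estimated from the other, and let $\widehat\beta_{\rm eff}$ be the average of the two estimates.

\begin{thm}\label{thm:eff}
Under (C1)--(C4), $\mathcal I$ is nonsingular if and only if (C5) holds. In that case
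\[
\sqrt n(\widehat\beta_{\rm eff}-\beta_0)=\mathcal I^{-1}\sqrt nP_n\psi_{a_0}+o_P(1)\stackrel{d}{\to}\mathcal N(0,\mathcal I^{-1}),
\]
so $\widehat\beta_{\rm eff}$ is semiparametrically efficient. Half-sampling consistently estimates its limit law.
\end{thm}

\section{Discussion}\label{sec:disc}

Imputing ranks by self-consistency gives a theory of R-estimation that does not depend on risk sets or martingales. Under (C1)--(C5), the three properties named in the Introduction survive interval censoring, and the optimal score can be learned without asymptotic cost. The estimating function is that of \citet{rta}; our contribution is its theory.

Both technical steps adapt ideas from elliptic equations. The comparison argument for Theorem \ref{thm:turnbull} is a likelihood version of the truncation method \citep{stampacchia}. The regularity argument in Lemma \ref{lem:proj} uses the translation method of \citet{nirenberg}. They apply because the information for $F$ is the energy of a network whose vertices are inspection times and whose edges are cells. We have not seen either used in this way for censored data.

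The results have several limits. For a fixed score we assume that $\Xi_a$ is nonsingular, and we make no claim about roots far from $\beta_0$. The conditions exclude exactly observed failures, so the theorems complement the right-censored theory and do not contain it. Unbounded inspection ranges are also excluded. The exponents in the proofs are not optimized, and we have not studied finite-sample performance or algorithms.

\appendix
\section{Appendix}

We begin with some elementary bounds. Shrink $J$ slightly, and replace $f$ outside $J$ by exponential tails with the same masses and matching boundary values. This leaves the law of the data unchanged and makes $\log f$ Lipschitz on $\mathbb R$. Shifting any interval by $z$ then multiplies its probability by $e^{O(|z|)}$. Also, $p$ is comparable to $\min(1,|I|)$.

Write $\gamma=\beta-\beta_0$ and $t'=t-\gamma^Tx$, and define $l'$ and $r'$ in the same way. For a function $\chi(x,t)$, taken to be zero at $t=\pm\infty$, put
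\[
\Delta\chi=\chi(X,r)-\chi(X,l),\qquad \chi^\sharp=\chi(X,r)+\chi(X,l).
\]
Telescoping over the boundedly many cells gives
\begin{equation}\label{tele}
Q\Delta\chi=0,\qquad N\chi^2\le C\,Q(\Delta\chi)^2 .
\end{equation}
For $\chi\ge0$ and $0<z\le1/2$,
\begin{equation}\label{gap}
Q[\chi^\sharp;|I|\le z]\le CzN\chi,\qquad Q[\chi^\sharp/p;|I|>z]\le C\log(1/z)N\chi,\qquad Q[p\chi^\sharp]\ge cN\chi .
\end{equation}
The first bound follows from (C3), and the second follows from the first by a dyadic sum. The third follows from $Q\chi^\sharp=2N\chi$ and the first bound with a small fixed $z$. For $0\le\chi(t)\le C$, condition (C2) gives $\int_{J_0}\chi\,dt\le C(z+z^{-k}N\chi)$ for every $z>0$. Hence
\begin{equation}\label{leb}
\int_{J_0}\chi\,dt\le C(N\chi)^{1/(k+1)}.
\end{equation}

For small $z_0$ and $\gamma$, let $T$ map $(x,t)$ to $(x+\theta z,t+z)$, where $z=z_0-\gamma^Tx$, and let it act on both ends of a cell. If $|\chi|\le1$, $|\Phi|\le1/\min(1,|I|)$ and $b\ge1/n$, then
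\begin{equation}\label{shift}
|N(\chi\circ T-\chi)|\le C(|z_0|+|\gamma|),\qquad
\bigl|Q[\Phi\circ T-\Phi;|I|>b]\bigr|\le C(|z_0|+|\gamma|)\log n .
\end{equation}
Indeed, $T$ fixes $W$, and hence all cell lengths. It acts on $V_1$ by an affine map with slope $1-\gamma^T\theta$ and displacement $O(|z_0|+|\gamma|)$. Such a map changes a density of variation $\tau$ by at most $C\tau(|z_0|+|\gamma|)$ in $L^1$. Taking expectations and using (C4) proves \eqref{shift}. The bounds on $\chi$ and $\Phi$ are needed only for $|x|\le2$ and finite endpoints in $J$. Since a density is bounded by its variation, $t$ and $t'$ also have uniformly bounded densities under $N$ for small $\gamma$.

Call $w(x,t)$ a \emph{mixture} if $w=\int1_S\,d\nu(S)$, where $\nu$ is a signed measure on intersections of two half-spaces. Its \emph{mass} $|\nu|_1$ is the total variation of $\nu$, and its \emph{envelope} is $\bar w=\int1_S\,d|\nu|(S)$. We use two examples, for a function $w$ of bounded variation $\TV(w)$.
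\begin{itemize}
\item If $w$ vanishes at $\pm\infty$, then $w(t')$ is a mixture with mass at most $\TV(w)$ and envelope $|w(t')|$. To see this, decompose the level sets of $w_+$ and $w_-$ into intervals.
\item The difference $w(t')-w(t)$ is a mixture with mass at most $2\TV(w)$. Its envelope is the variation of $w$ between $t$ and $t'$.
\end{itemize}

\begin{lem}\label{lem:vc}
Let $\phi$ be a bounded nonrandom function of the observation, and let $t$ denote either $l$ or $r$. With probability at least $1-C/n$, every mixture satisfies
\[
|(P_n-P)\phi\,w(X,t)|\le C\log n\left\{\Bigl(\frac{|\nu|_1\,P\phi^2\bar w}{n}\Bigr)^{1/2}+\frac{|\nu|_1\|\phi\|_\infty}{n}\right\}.
\]
In particular, if $\phi\ge0$ and $\nu\ge0$, then $P_n\phi w\le2P\phi w+C|\nu|_1\|\phi\|_\infty(\log^2n)/n$.
\end{lem}

\noindent{\sc Proof:} We may take $\phi\ge0$. The sets $E=S\cap\{\phi>s\}$ form a VC class whose index depends only on $d$. The relative deviation inequalities of Vapnik and Chervonenkis \citep[Sec.~5]{bbl} give, with probability at least $1-1/n$,
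\[
|(P_n-P)E|\le C\{(P(E)\log n/n)^{1/2}+(\log n)/n\}
\]
for all these sets. Integrate over $0<s<\|\phi\|_\infty$, using the Cauchy--Schwarz bound
\[
\int P(S,\phi>s)^{1/2}ds\le\|\phi\|_\infty/n+(\log n\cdot P\phi^21_S)^{1/2}.
\]
Then integrate over $|\nu|$ and apply Cauchy--Schwarz again. \hfill$\Box$

\medskip
Each proof below uses Lemma \ref{lem:vc} for $O(\log n)$ weights $\phi$. The resulting bounds therefore hold simultaneously, and for all $\gamma$, with probability tending to one.

\subsection{Proof of Theorem \ref{thm:sum}}

Only finitely many values of $A$ enter, so by linear interpolation we may assume that $A$ is Lipschitz. Then $\widehat F_\beta+sA\circ\widehat F_\beta$ is a CDF for small $|s|$. The derivative of \eqref{lik} at $s=0$ must vanish, and it equals $\sum_i\widehat{\mathcal R}_i^{(a)}(\beta)$.

Let $I_i$ be the residual intervals and $\widehat p_i$ their fitted probabilities. Differentiating toward a point mass at $t$ gives $\sum_i1\{t\in I_i\}/\widehat p_i\le n$, so $\widehat p_i\ge1/n$. Let $t$ be a finite endpoint. If some $I_i$ lies in $(-\infty,t]$, then $\widehat F_\beta(t)\ge1/n$. Otherwise $t$ is a left endpoint. Moving any mass from $(-\infty,t]$ to just above $t$ would then increase \eqref{lik}, so $\widehat F_\beta(t)=0$. The argument for $1-\widehat F_\beta(t)$ is the same, moving mass from $(t,\infty)$ to $t$. \hfill$\Box$

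\subsection{Proof of Theorem \ref{thm:turnbull}}

Write $H=\widehat F_\beta$ and $D=H-F$, and drop the subscript on $\pi$ and $\lambda$. Define
\[
\rho_y=\min\{1,(2|D|/y-1)_+\}1_{J_n}.
\]
On $J_n$, we have $1\{|D|>y\}\le\rho_y\le1\{|D|>y/2\}$. Because $H$ is nondecreasing, $D$ can decrease only at a bounded rate. On each component of $J_n$, the upward and downward variations of a bounded function differ by at most its range. Applying these two facts separately to the parts of $\rho_y$ on $\{D>0\}$ and $\{D<0\}$ gives
\begin{equation}\label{ramp}
\TV(\rho_y)\le C\{\lambda(y/2)+y\}/y .
\end{equation}

\noindent\underline{A comparison inequality.}
Let $\varphi=F(1-F)$ and $c_0=\inf_J\varphi>0$. Let $y$ range over the numbers $\frac12(c_0/4)^j$, $j\ge0$, that exceed $n^{-0.29}$. Put
\[
G=F+y\varphi,\qquad w=\min\{(H-G)_+,y\}.
\]
The function $G$ is a CDF. So is $H-w$, which is the pointwise median of $H-y$, $G$ and $H$. Since $w$ is a nondecreasing $1$-Lipschitz function of $H-G$, its increment over any interval lies between zero and the increment of $H-G$. Writing $\ell$ for the log-likelihood \eqref{lik}, concavity of the logarithm gives
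\[
\ell(H-w)+\ell(G+w)\ge\ell(H)+\ell(G).
\]
As $H$ maximizes $\ell$, it follows that
\begin{equation}\label{compare}
P_n\log\left\{1+\frac{w(r')-w(l')}{G(r')-G(l')}\right\}\ge0 .
\end{equation}
Only the values of $w$ on $J_n$ enter here. We now set $w=0$ elsewhere and regard $w(t')$ as a function of $(x,t)$. The argument for \eqref{ramp} shows that $\TV(w)\le Cs_y$, where $s_y=\lambda(c_0y/2)+y$. Fix a small $\varepsilon>0$ and put $y_1=yn^{-\varepsilon}$.

\medskip\noindent\underline{Cells longer than $y_1$.}
Let $\omega=[1+y\{1-F(l)-F(r)\}]^{-1}$. Then $G(r')-G(l')=p\{1+O(g_n)\}/\omega$, so the logarithm in \eqref{compare} is at most
\begin{equation}\label{linbound}
(\omega\Delta w+Cg_nw^\sharp)/p .
\end{equation}
From one cell to the next, $\omega$ increases by at least $4y/9$ times the sum of their probabilities. Summation by parts and \eqref{gap} give
\[
Q[\omega\Delta w]\le-\tfrac49y\,Q[pw^\sharp]\le-cyNw .
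\]
Omitting cells of length at most $y_1$ changes this by $O(y_1Nw)$. Since $y_1+g_n=o(y)$, the $P$-mean of \eqref{linbound} over $\{|I|>y_1\}$ is still at most $-cyNw$. By Lemma \ref{lem:vc} and \eqref{gap}, its $P_n$-mean is at most
\[
-cyNw+C\log^{3/2}n\Bigl(\frac{s_yNw}{n}\Bigr)^{1/2}+\frac{Cs_y\log n}{ny_1}
\le-\frac c2yNw+\frac{Cs_y\log^3n}{ny_1}.
\]

\noindent\underline{The remaining cells.}
Since $P(|I|\le1/n)=O(n^{-2})$, all observed cells are longer than $1/n$ with probability tending to one. Also, $w>0$ implies $D>c_0y$. The logarithm in \eqref{compare} is therefore at most $C\log n\,\{\rho_{c_0y}(l')+\rho_{c_0y}(r')\}$. By Lemma \ref{lem:vc}, \eqref{gap} and \eqref{ramp}, cells with $|I|\le y_1$ contribute at most
\[
C\log^3n\,\{y_1^2\,\pi(c_0y/2)+s_y/(ny)\}.
\]

\noindent\underline{Iteration.}
We have $w=y$ wherever $D>2y$. Insert the two bounds into \eqref{compare}. Then repeat the argument for negative errors, with $G=F-y\varphi$ and $w=-\min\{(G-H)_+,y\}$. For large $n$, the result is
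\[
\pi(2y)\le n^{-\varepsilon}\pi(c_0y/2)+n^{2\varepsilon}\frac{\lambda(c_0y/2)+y}{ny^3}.
\]
Iterate $\lceil1/\varepsilon\rceil$ times and use monotonicity between grid points. This gives
\begin{equation}\label{iter}
\pi(y)\le C_\varepsilon n^{2\varepsilon}\,\frac{\lambda(c_\varepsilon y)+y}{ny^3},\qquad C_\varepsilon n^{-0.29}\le y\le1,
\end{equation}
with $0<c_\varepsilon\le1$.

First use $\lambda\le C$ in \eqref{iter} at $y_*=c_\varepsilon n^{-2/7}$. For small $\varepsilon$, this gives $\pi(y_*)\le n^{-1/8}$. By \eqref{shift}, $N\{|D(t)|>y_*\}\le Cn^{-1/8}$. By \eqref{leb},
\[
\lambda(y_*)\le Cn^{-1/\{8(k+1)\}}+Cg_n\le n^{-\kappa}.
\]
Substituting this back into \eqref{iter} proves the theorem, because $\varepsilon$ can be arbitrarily small. \hfill$\Box$

\subsection{Regularity of the projection}

From now on, $a_1\lesssim a_2$ means that, for every $\varepsilon>0$, $a_1\le n^\varepsilon a_2$ with probability tending to one, uniformly over $|\gamma|\le g_n$. For nonrandom quantities, the inequality is to hold for all large $n$. Put
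\[
h=n^{-1/4-\kappa/4},\qquad b=n^{-1/4+\kappa/8}.
\]
Then $g_n\ll n^{-2/7}\ll h\ll b$, $h^4=n^{-1-\kappa}$ and $hb=n^{-1/2-\kappa/8}$. Call a cell \emph{long} if $|I|>b$ and \emph{short} otherwise. Let $Q_b$ be the restriction of $Q$ to long cells.

\begin{lem}\label{lem:proj}
Suppose (C1)--(C4) hold and $|a|\le1$. There exist a Lipschitz $B:[0,1]\to\mathbb R^d$ with $B(0)=B(1)=0$, a function $m(t)$ with $h\le m\le C$, and a function $\psi^\circ$ on long cells, all nonrandom, with the following properties. Here
\[
\bar\psi=XA[F(l),F(r)]-B[F(l),F(r)],
\]
and all bounds are uniform in $a$.
\begin{enumerate}
\item[(i)] $|B|\le C$, $|B'|\le C/h$, $\TV(B)\lesssim n^{-\kappa}/h$ and $Nm\lesssim h$. If $t\in J_0$ and $|u-F(t)|\le10h$, then $|B'(u)|\le Cm(t)/h$.
\item[(ii)] $Q_b[\psi^\circ\Delta\chi]=0$ for every bounded measurable $\chi(t)$, and $|\bar\psi-\psi^\circ|\le Cm^\sharp/p$ on long cells.
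\item[(iii)] $Q[|\bar\psi|\Sh]\lesssim b$ and $Q_b[|\bar\psi|/p]\lesssim1$.
\item[(iv)] Each of $\bar\psi$, $\bar\psi\Lg$ and $\psi^\circ\Lg$ is at $L^2(P)$ distance $\lesssim h^{1/4}$ from $\psi_a$.
\end{enumerate}
\end{lem}

\noindent{\sc Proof:} We treat one coordinate of $\psi_a$ at a time. For functions of $t$, define
\[
\mathcal E(\chi_1,\chi_2)=Q_b[\Delta\chi_1\Delta\chi_2/p].
\]
By \eqref{tele} and \eqref{gap}, for large $n$,
\begin{equation}\label{coercive}
cN\chi^2\le\mathcal E(\chi,\chi)\le C\log n\,N\chi^2 .
\end{equation}
Let $\alpha=A\circ F$. By \eqref{coercive}, a unique $\zeta\in L^2(q\,dt)$ minimizes $Q_b[(X\Delta\alpha-\Delta\zeta)^2/p]$. Set $\zeta=0$ off $J_0$, and put $\psi^\circ=(X\Delta\alpha-\Delta\zeta)/p$. The normal equations are the first part of (ii).

\medskip\noindent\underline{The solution is bounded.}
For $\chi\ge0$, the normal equations and $|\Delta\alpha|\le p$ give $|\mathcal E(\zeta,\chi)|\le2N\chi$. Since $\Delta\varphi/p=1-F(l)-F(r)$, summation by parts and \eqref{gap} give
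\[
\mathcal E(\varphi,\chi)\ge Q[p\chi^\sharp]-CbN\chi\ge cN\chi .
\]
Take $\chi=(\zeta-C_1\varphi)_+$ with $C_1=2/c$. Then $\mathcal E(\chi,\chi)\le\mathcal E(\zeta-C_1\varphi,\chi)\le0$, so $\chi=0$. The same holds for $-\zeta$, and we may take $|\zeta|\le C$ everywhere.

\medskip\noindent\underline{Translation.}
Let $T$ be the map in \eqref{shift} with $\gamma=0$ and small $z_0=z$. Put $w=\zeta(\cdot+z)-\zeta$. Apply the normal equations to $\chi(\cdot-z)$ and then use \eqref{shift}. Since $|\psi^\circ|\le C/p$, we obtain
\[
|Q_b[(\psi^\circ\circ T)\Delta\chi]|\le C|z|\log n\,\|\chi\|_\infty .
\]
Because $\alpha$ is Lipschitz and $p\circ T=p\{1+O(|z|)\}$,
\[
\psi^\circ\circ T=\psi^\circ-\Delta w/p+O(|z|/p).
\]
Using the normal equations once more gives $|\mathcal E(w,\chi)|\le C|z|\log n\,\|\chi\|_\infty$.

Write $s^{\langle\delta\rangle}=|s|^\delta\,\mathrm{sign}(s)$. For $0<\delta\le1$, Cauchy--Schwarz applied to the integral of $|s|^{(\delta-1)/2}$ gives the Stroock--Varopoulos inequality
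\[
(s_1-s_2)\bigl(s_1^{\langle\delta\rangle}-s_2^{\langle\delta\rangle}\bigr)\ge\delta\bigl(s_1^{\langle(1+\delta)/2\rangle}-s_2^{\langle(1+\delta)/2\rangle}\bigr)^2 .
\]
Take $\chi=w^{\langle\delta\rangle}$ with $\delta=1/\log n$. By \eqref{coercive}, $N|w|^{1+\delta}\le C|z|\log^2n$. Since $|w|\le1/n+e|w|^{1+\delta}$,
\begin{equation}\label{modulus}
N|\zeta(\cdot+z)-\zeta|\le C(|z|\log^2n+1/n).
\end{equation}
Boundedness of $\zeta$ extends this to all $z$.

\medskip\noindent\underline{Smoothing.}
Let $\bar\zeta$ be the convolution of $\zeta$ with a smooth probability kernel scaled to $[-h,h]$. Define $B$ by $B\circ F=\bar\zeta$. For a sufficiently large constant $C_2$, put
\[
m(t)=h+h^{-1}\int_{|z|\le C_2h}|\zeta(t+z)-\zeta(t)|\,dz .
\]
Then $Nm\lesssim h$ by \eqref{modulus}. For $|s-t|\le(C_2-1)h$,
\[
|\bar\zeta(s)-\zeta(t)|+h|\bar\zeta'(s)|\le Cm(t).
\]
This gives the pointwise bounds in (i) and (ii). By \eqref{leb},
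\[
\TV(B)\le C+Ch^{-1}\int_{J_0}m\,dt\lesssim h^{1/(k+1)-1}\le n^{-\kappa}/h .
\]

If $|I|\le h$, then $|\bar\psi|\le Cm(l)/h$. For all cells, $|\bar\psi|\le1+(|\Delta\zeta|+Cm^\sharp)/p$. Thus (C3) and \eqref{modulus} give, uniformly for $h\le z\le\delta_0$,
\[
Q[|\bar\psi|;|I|\le z]\lesssim h+\int_h^z\frac{s+h}{s}\,ds\lesssim z .
\]
On longer cells $\bar\psi$ is bounded. Taking $z=b$, and then summing over dyadic $z$, proves (iii).

By (i)--(iii), $\|(\bar\psi-\psi^\circ)\Lg\|^2\lesssim h$ and $\|\bar\psi\Sh\|^2\le CQ[|\bar\psi|\Sh]\lesssim b$. The minimizing property of $\zeta$ gives $\|\psi^\circ\Lg\|\le\|\psi_a\|$. Since $\bar\psi-\psi_a\in\mathcal T$ and $\psi_a\perp\mathcal T$,
\[
\|\bar\psi-\psi_a\|^2=\|\bar\psi\|^2-\|\psi_a\|^2\lesssim h^{1/2}+b\lesssim h^{1/2}.
\]
This proves (iv). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lin}}

We show that, for any nonrandom sequence of scores with $|a|\le1$, the remainder in \eqref{linearity} is
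\begin{equation}\label{target}
\lesssim n^{-\kappa/8}(n^{-1/2}+|\gamma|).
\end{equation}
By linearity in $a$, this covers $\|a_n\|_\infty\le\log^2n$. For an admissible $a$, replace $a$ by its averages on $(0,1/n)$ and $(1-1/n,1)$. The new score is $O(\log n)$, and it gives the same $\Psi_n$ by Theorem \ref{thm:sum}. For large $n$ it also gives the same $\psi_a$. Hence \eqref{target} suffices.

Let $\Gamma(x,u)=xA(u)-B(u)$, with $B$ from Lemma \ref{lem:proj}. Write $\Gamma[u,v]$ for the divided difference in the second argument, with $\Gamma[u,u]=0$. By Theorem \ref{thm:sum},
\[
n^{-1}\Psi_n(\beta;a)=P_n\Gamma[\widehat F_\beta(l'),\widehat F_\beta(r')].
\]
Every summand is at most $C/h$ in size. By Theorem \ref{thm:turnbull}, \eqref{ramp} and Lemma \ref{lem:vc}, the fraction of observations with an endpoint error above $n^{-\kappa}$ is $\lesssim n^{2\kappa-1}$. At a cost $\lesssim n^{2\kappa-1}/h\le hb$, we may therefore replace $\widehat F_\beta$ by the CDF $H$ obtained by clipping it to $[F-n^{-\kappa},F+n^{-\kappa}]$.

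Redefine $D=H-F$ and $\rho_y$ accordingly. Then $|D|\le n^{-\kappa}$. Theorem \ref{thm:turnbull} gives, uniformly for $h\le y\le n^{-\kappa}$,
\begin{equation}\label{tails}
N\rho_y(t')\lesssim h^4/y^3,\qquad \TV(\rho_y)\lesssim n^{-\kappa}/y,\qquad N(|D(t')|-h)_+\lesssim h^2 .
\end{equation}
Put $\widehat\psi=\Gamma[H(l'),H(r')]$ and $\widehat p=H(r')-H(l')$, and define
\[
\widetilde D(x,t)=H(t')-F(t),\qquad \Lambda(x,t)=\Gamma(x,H(t'))-\Gamma(x,F(t)).
\]
Since $\Delta\widetilde D=\widehat p-p$ and $\Delta\Lambda=\widehat p\,\widehat\psi-p\bar\psi$, we have the exact decomposition
\begin{equation}\label{decomp}
\widehat\psi-\bar\psi=\underbrace{\Lg\frac{\Delta\Lambda}{p}}_{Z_1}-\underbrace{\Lg\frac{\bar\psi\,\Delta\widetilde D}{p}}_{Z_2}
+\underbrace{(\widehat\psi-\bar\psi)\Bigl(\Sh-\Lg\frac{\Delta\widetilde D}{p}\Bigr)}_{Z_3}.
\end{equation}

\noindent\underline{The term $Z_3$.}
First suppose that $|D(l')|$ and $|D(r')|$ are at most $h$. Then $|\widetilde D|^\sharp\le3h$ and $|\Delta\Lambda|\le Cm^\sharp$. If $p\ge6h$, we have $\widehat p\ge p/2$ and $\widehat\psi-\bar\psi=(\Delta\Lambda-\bar\psi\Delta\widetilde D)/\widehat p$. If $p<6h$, both $|\widehat\psi|$ and $|\bar\psi|$ are at most $Cm(l)/h$. In either case,
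\[
|Z_3|\le C\,\frac{m^\sharp+h|\bar\psi|}{p}\Bigl(\Sh+\Lg\frac hp\Bigr).
\]
The right side depends on neither $H$ nor $\gamma$. Its $P$-mean is $\lesssim hb$ by \eqref{gap} and Lemma \ref{lem:proj}. By Markov's inequality, so is its $P_n$-mean.

Otherwise, the larger endpoint error lies in $(y,2y]$ for some $y=2^jh<n^{-\kappa}$ with $j\ge0$. As $\Gamma$ is $C/h$-Lipschitz in $u$, we have $|\widehat\psi-\bar\psi|\le Ch^{-1}\min(1,y/p)$. Hence
\[
|Z_3|\le C\phi_y\{\rho_y(l')+\rho_y(r')\},\qquad \phi_y=h^{-1}\min(1,y/p)\Bigl(\Sh+\Lg\frac yp\Bigr).
\]
Here $\|\phi_y\|_\infty\le Cy/h^2$. By Lemma \ref{lem:vc}, \eqref{gap} and \eqref{tails}, the $P_n$-mean of this bound is
\[
\lesssim\frac{yb+y^2}{h}\cdot\frac{h^4}{y^3}+\frac{y}{h^2}\cdot\frac{n^{-\kappa}}{ny}\lesssim hb .
\]
There are $O(\log n)$ levels $y$, so $P_n|Z_3|\lesssim hb$.

\medskip\noindent\underline{The term $Z_1$.}
Write
\[
\Lambda(x,t)=\{\Gamma(x,H(t'))-\Gamma(x,F(t'))\}+\{\Gamma(x,F(t'))-\Gamma(x,F(t))\}.
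\]
Composition with a CDF does not increase total variation. So $\Lambda$ is a finite sum of mixtures, some multiplied by a coordinate of $x$, each with mass $\lesssim n^{-\kappa}/h$. By Lemma \ref{lem:proj}(i), their envelopes are at most $C\{m(t)+\rho_h(t')\}$, which has $N$-integral $\lesssim h$. By \eqref{tele} and \eqref{gap},
\[
|PZ_1|=|Q[\Sh\Delta\Lambda]|\lesssim hb .
\]
Lemma \ref{lem:vc}, with weights $\Lg/p$ and $X\Lg/p$, gives
\[
|(P_n-P)Z_1|\lesssim\Bigl(\frac{n^{-\kappa}}{n}\Bigr)^{1/2}+\frac{n^{-\kappa}}{nhb}\lesssim hb .
\]

\noindent\underline{The fluctuation of $Z_2$.}
The function $\widetilde D=D(t')+\{F(t')-F(t)\}$ is a mixture of bounded mass, with envelope at most $2h+(|D(t')|-h)_+$. On long cells $|\bar\psi|\le C/b$, so the weight $\phi=\Lg\bar\psi/p$ is at most $C/b^2$ in size. By Lemma \ref{lem:proj}(iii), \eqref{gap} and \eqref{tails},
\[
P|\phi|^2\bar w\lesssim\frac hb\,Q_b[|\bar\psi|/p]+\frac{h^2}{b^2}\lesssim\frac hb .
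\]
Lemma \ref{lem:vc} gives $|(P_n-P)Z_2|\lesssim\{h/(bn)\}^{1/2}+1/(nb^2)\lesssim hb$.

\medskip\noindent\underline{The mean of $Z_2$.}
We have $PZ_2=Q_b[\bar\psi\Delta\widetilde D]$. Since $F(t')-F(t)=-\gamma^Txf(t)+O(g_n^2)$, this part of $\widetilde D$ contributes
\[
P[\Lg\bar\psi\,\dot\ell^{\,T}]\gamma+O(g_n^2Q_b|\bar\psi|).
\]
By Lemma \ref{lem:proj}(iii) and (iv), this differs from $\Xi_a\gamma$ by an amount $\lesssim h^{1/4}|\gamma|+g_n^2$.

The other part contributes $Q_b[\bar\psi\,(\Delta D)\circ T]$, where $T$ is the map in \eqref{shift} with $z_0=0$. We make three replacements.
\begin{enumerate}
\item Replace $\bar\psi$ by $\bar\psi\circ T$. Lemma \ref{lem:proj}(i) gives $|\bar\psi\circ T-\bar\psi|\le Cm^\sharp/p$. Using $|D|\le h+(|D|-h)_+$, \eqref{gap} and \eqref{tails}, the cost is $\lesssim h^2$.
\item Replace $(\bar\psi\Delta D)\circ T$ by $\bar\psi\Delta D$. By \eqref{shift}, the cost is $\lesssim n^{-\kappa}|\gamma|$.
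\item Replace $\bar\psi$ by $\psi^\circ$. By \eqref{shift} and \eqref{tails}, $N(|D(t)|-h)_+\lesssim h^2+n^{-\kappa}|\gamma|$. By Lemma \ref{lem:proj}(ii), the cost is therefore $\lesssim h^2+n^{-\kappa}|\gamma|$.
\end{enumerate}
What remains is $Q_b[\psi^\circ\Delta D]$, which is zero by Lemma \ref{lem:proj}(ii).

Finally, $\bar\psi-\psi_a$ is a nonrandom function with mean zero. Chebyshev's inequality gives $|P_n(\bar\psi-\psi_a)|\lesssim h^{1/4}n^{-1/2}$. Since $h^{1/4}\le n^{-\kappa}$, collecting the terms in \eqref{decomp} proves \eqref{target}. Asymptotic normality follows from the central limit theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:est}}

\noindent\underline{Consistency of $\widetilde\beta$.}
For $\eta=(\gamma,H)$, let $p_\eta=H(r')-H(l')$, which is a probability density with respect to $Q$. Put $\mathcal H^2(\eta)=Q(\sqrt{p_\eta}-\sqrt p)^2$. By \eqref{tele},
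\begin{equation}\label{hell}
N\{H(t')-F(t)\}^2\le C\mathcal H^2(\eta).
\end{equation}
The functions $H(t')$ are averages of indicators of half-spaces, so they form a Glivenko--Cantelli class. Continuous functions of finitely many such classes are Glivenko--Cantelli when they have an integrable envelope \citep{vw00}. This applies to the functions $\log\{(p_\eta+p)/(2p)\}$, with envelope $\log(2/p)$. Their $P$-means are at most $-c\mathcal H^2(\eta)$. At the maximizer $\widetilde\eta$, the $P_n$-mean is nonnegative by concavity. Hence $\mathcal H(\widetilde\eta)\to0$ in probability.

Suppose $\mathcal H(\gamma_j,H_j)\to0$ and $\gamma_j\to\gamma$. Along a subsequence, $H_j$ converges at continuity points to a monotone $H$, and $H_j(t-\gamma_j^Tx)\to F(t)$ almost everywhere by \eqref{hell}. Thus $H(t'-)\le F(t)\le H(t'+)$. For all but countably many values of $F(t)$, these inequalities determine $t'$. Hence $\gamma^Tx$ is almost everywhere a function of $t$, and $\gamma=0$ by (C5). Compactness now gives $\widetilde\beta\to\beta_0$ in probability.

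\medskip\noindent\underline{The rate of $\widetilde\beta$.}
We may restrict $\gamma$ to a small fixed ball, on which $t'$ has a bounded density. Monotone functions into $[0,1]$ have $L^2$ bracketing entropy $O(1/\delta)$ \citep[Thm.~2.7.5]{vw96}. Combine monotone brackets on $J$ with a $\delta^2$-net for $\gamma$, shifting their arguments by $\pm\delta^2$. This gives the same order of entropy for $\{H(t')\}$ in $L^2(N)$. By \eqref{gap} with $z=\delta^2$, these brackets induce brackets for $\sqrt{p_\eta+p}$ of squared $L^2(Q)$ size $O\{\delta^2\log(1/\delta)\}$. The latter class therefore has bracketing entropy $O\{\delta^{-1}\log(1/\delta)\}$.

We use the following result \citep[Thm.~7.4]{vdg}. Suppose the bracketing entropy integral of $\{\sqrt{(p_\eta+p)/2}\}$ up to $\delta$ is at most $\mathcal J(\delta)$, where $\mathcal J(\delta)\ge\delta$ and $\mathcal J(\delta)/\delta^2$ is nonincreasing. Then the maximum likelihood estimator has Hellinger error $O_P(\delta_n)$ whenever $\sqrt n\,\delta_n^2\ge C\mathcal J(\delta_n)$. Here $\mathcal J(\delta)=C\{\delta\log(1/\delta)\}^{1/2}$ for small $\delta$, so $\mathcal H(\widetilde\eta)=O_P\{(\log n/n)^{1/3}\}$.

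To pass from $\mathcal H$ to $\gamma$, let $\bar D$ be $H-F$ clipped at $\pm|\gamma|\sup f$. Put $\chi(x,t)=\bar D(t)-\gamma^Txf(t)$. Clipping and a Taylor expansion give $|\chi\circ T|\le|H(t')-F(t)|+C|\gamma|^2$. Also, $N\chi^2\ge c|\gamma|^2$ by (C5). By \eqref{shift} and \eqref{hell},
\[
c|\gamma|^2\le N(\chi\circ T)^2+C|\gamma|^3\le C\mathcal H^2(\eta)+C|\gamma|^3 .
\]
Thus $|\gamma|\le C\mathcal H(\eta)$ for small $\gamma$, which proves the stated rate.

\medskip\noindent\underline{The R-estimator.}
With probability tending to one, the search region lies within $g_n$ of $\beta_0$ and contains $\beta^\dagger=\beta_0+\Xi_a^{-1}P_n\psi_a$. By Theorem \ref{thm:lin},
\[
|\Psi_n(\widehat\beta_a;a)|\le|\Psi_n(\beta^\dagger;a)|=o_P(\sqrt n).
\]
Applying \eqref{linearity} at $\widehat\beta_a$ first gives $\widehat\beta_a-\beta_0=O_P(n^{-1/2})$, and then gives the stated expansion.

\medskip\noindent\underline{Half-sampling.}
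Let $\xi_i$ indicate that subject $i$ is retained, and let $\psi_{a,i}$ be the value of $\psi_a$ for that subject. Given the $\xi_i$, the retained observations are a random sample, so the expansion applies to them. Subtracting the two expansions gives
\[
\sqrt n(\widehat\beta_a^*-\widehat\beta_a)=\Xi_a^{-1}n^{-1/2}\sum_{i=1}^n(2\xi_i-1)\psi_{a,i}+o_P(1).
\]
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. Since $\psi_a\in L^2(P)$, Lindeberg's theorem applies to the leading term for almost every data sequence. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:eff}}

For any scalar Lipschitz $B$ vanishing at $0$ and $1$, \eqref{tele} gives
\[
\|\gamma^T\dot\ell-B[F(l),F(r)]\|^2\ge cN\{\gamma^Txf(t)+B(F(t))\}^2 .
\]
Under (C5), the right side is at least $c|\gamma|^2$ uniformly in $B$, so $\mathcal I$ is nonsingular. Conversely, suppose $\gamma^Tx=\chi(t)$ almost everywhere for some $\gamma\ne0$. In the construction of Lemma \ref{lem:proj}, we then have $\gamma^T\zeta=\chi\alpha$ and $\gamma^T\psi^\circ=0$. Part (iv) of that lemma gives $\gamma^T\psi_{a_0}=0$, so $\mathcal I$ is singular.

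Now assume (C5), and let $n$ denote the size of one half. By Theorems \ref{thm:turnbull} and \ref{thm:est}, with probability tending to one, $|\widehat F-F|\le n^{-2/7}$ on $J_0$ outside a set of length $n^{-\kappa}$. By monotonicity, $\widehat F^{-1}(u)-F^{-1}(u)=O(n^{-\kappa})$ uniformly over $u$ at distance at least $1/(2M)$ from the complement of $F(J_0)$.

Put $\chi=(\widehat A-A_0)\circ F$. Since $f$ is positive and Lipschitz, $|\chi|\le C/M$ on $J_0$ outside a set of length $O(1/M)$. On that set, $|\chi|\le C\log M$. Therefore $N\chi^2\le C(\log^2M)/M$. Also, $|\widehat a|\le M\log M$. Splitting cells at length $M^{-2}$ and using \eqref{gap},
\[
P(\Delta\chi/p)^2\le C\log M\,N\chi^2+C(M\log M)^2M^{-4}\to0 .
\]
Projections are contractions, so $\|\psi_{\widehat a}-\psi_{a_0}\|\to0$ and $\Xi_{\widehat a}\to\mathcal I$ in probability.

Theorem \ref{thm:lin} holds for every sequence of scores bounded by $\log^2n$. It can therefore be applied on the other half, conditionally on $\widehat a$. On that half, conditional Chebyshev gives $P_n(\psi_{\widehat a}-\psi_{a_0})=o_P(n^{-1/2})$. The argument for Theorem \ref{thm:est} then shows that its R-estimator equals $\beta_0+\mathcal I^{-1}P_n\psi_{a_0}+o_P(n^{-1/2})$. Averaging the two halves gives the stated expansion.

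Finally, $\psi_{a_0}$ has mean zero given the covariates and inspection times, so it is also orthogonal to the scores for their distribution. Thus $\mathcal I^{-1}\psi_{a_0}$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient \citep[Lemma~25.23]{vdv}. The half-sampling argument is unchanged. \hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem[Balabdaoui et~al.(2019)]{bgh} Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. \emph{Scand. J. Statist.} 46, 517--544.
\bibitem[Boucheron et~al.(2005)]{bbl} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\bibitem[Choi et~al.(2025)]{choi} Choi, T., Choi, S. and Bandyopadhyay, D. (2025). Rank estimation for the accelerated failure time model with partially interval-censored data. arXiv:2503.11268.
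\bibitem[Fay(1996)]{fay} Fay, M. P. (1996). Rank invariant tests for interval censored data under the grouped continuous model. \emph{Biometrics} 52, 811--822.
\bibitem[Finkelstein(1986)]{finkelstein} Finkelstein, D. M. (1986). A proportional hazards model for interval-censored failure time data. \emph{Biometrics} 42, 845--854.
\bibitem[Gao et~al.(2017)]{gzl} Gao, F., Zeng, D. and Lin, D. Y. (2017). Semiparametric estimation of the accelerated failure time model with partly interval-censored data. \emph{Biometrics} 73, 1161--1168.
\bibitem[Geskus and Groeneboom(1999)]{geskus} Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. \emph{Ann. Statist.} 27, 627--674.
\bibitem[Groeneboom and Hendrickx(2018)]{gh} Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. \emph{Ann. Statist.} 46, 1415--1444.
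\bibitem[H\'ajek(1962)]{hajek} H\'ajek, J. (1962). Asymptotically most powerful rank-order tests. \emph{Ann. Math. Statist.} 33, 1124--1147.
\bibitem[Huang and Wellner(1995)]{hw} Huang, J. and Wellner, J. A. (1995). Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1. \emph{Statist. Neerlandica} 49, 153--163.
\bibitem[Jaeckel(1972)]{jaeckel} Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43, 1449--1458.
\bibitem[Jure\v{c}kov\'a(1971)]{jur} Jure\v{c}kov\'a, J. (1971). Nonparametric estimate of regression coefficients. \emph{Ann. Math. Statist.} 42, 1328--1338.
\bibitem[Li and Zhang(1998)]{lizhang} Li, G. and Zhang, C.-H. (1998). Linear regression with interval censored data. \emph{Ann. Statist.} 26, 1306--1327.
\bibitem[Liu and Yu(2024)]{liuyu} Liu, R. and Yu, Z. (2024). Simple semiparametric estimation of ordered response models. \emph{Econometric Theory} 40, 1--36.
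\bibitem[Nirenberg(1955)]{nirenberg} Nirenberg, L. (1955). Remarks on strongly elliptic partial differential equations. \emph{Comm. Pure Appl. Math.} 8, 649--675.
\bibitem[Peto and Peto(1972)]{peto} Peto, R. and Peto, J. (1972). Asymptotically efficient rank invariant test procedures. \emph{J. Roy. Statist. Soc. A} 135, 185--207.
\bibitem[Prentice(1978)]{prentice} Prentice, R. L. (1978). Linear rank tests with right censored data. \emph{Biometrika} 65, 167--179.
\bibitem[Rabinowitz et~al.(1995)]{rta} Rabinowitz, D., Tsiatis, A. and Aragon, J. (1995). Regression with interval-censored data. \emph{Biometrika} 82, 501--513.
\bibitem[Ritov(1990)]{ritov} Ritov, Y. (1990). Estimation in a linear regression model with censored data. \emph{Ann. Statist.} 18, 303--328.
\bibitem[Satten et~al.(2026)]{satten} Satten, G. A., Li, M., Zhao, N. and Strawderman, R. L. (2026). R-estimation with right-censored data. arXiv:2601.06685.
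\bibitem[Stampacchia(1965)]{stampacchia} Stampacchia, G. (1965). Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier} 15, 189--257.
\bibitem[Sun et~al.(2005)]{szz} Sun, J., Zhao, Q. and Zhao, X. (2005). Generalized log-rank tests for interval-censored failure time data. \emph{Scand. J. Statist.} 32, 49--57.
\bibitem[Tian and Cai(2006)]{tiancai} Tian, L. and Cai, T. (2006). On the accelerated failure time model for current status and interval censored data. \emph{Biometrika} 93, 329--342.
\bibitem[Tsiatis(1990)]{tsiatis} Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. \emph{Ann. Statist.} 18, 354--372.
\bibitem[Turnbull(1976)]{turnbull} Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. \emph{J. Roy. Statist. Soc. B} 38, 290--295.
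\bibitem[van de Geer(2000)]{vdg} van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[van der Vaart and Wellner(1996)]{vw96} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[van der Vaart and Wellner(2000)]{vw00} van der Vaart, A. W. and Wellner, J. A. (2000). Preservation theorems for Glivenko--Cantelli and uniform Glivenko--Cantelli classes. In \emph{High Dimensional Probability II}, 115--133. Birkh\"auser.
\bibitem[Ying(1993)]{ying} Ying, Z. (1993). A large sample study of rank estimation for censored regression data. \emph{Ann. Statist.} 21, 76--99.
\bibitem[Zeng et~al.(2016)]{zml} Zeng, D., Mao, L. and Lin, D. Y. (2016). Maximum likelihood estimation for semiparametric transformation models with interval-censored data. \emph{Biometrika} 103, 253--271.
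\end{thebibliography}

\end{document}
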